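\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\bn}{\mathbf{n}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\un}{\underline{n}}
\newcommand{\uN}{\underline{N}}
\newcommand{\unu}{\underline{\nu}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Exact worst-case asymptotics for multiple samples\\ with adaptive membership}
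\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When several samples are collected together, the group of the next unit may depend on earlier responses. Normal approximations in this setting rely on the sample sizes stabilizing. We drop this requirement and find the exact limit of the worst-case coverage, over all membership rules, of the Wald ellipsoid for a stratified mean. For $\xi$ groups and $d$-dimensional responses with finite, nonsingular covariance matrices, the limit is a Gumbel law, with centering $2\log\log n+(d+\xi-2)\log\log\log n$ plus an explicit constant. This gives, up to $o(1)$, the smallest critical value that is valid under every rule for which all samples grow.
\end{abstract}

\section{Introduction}\label{intro}

Stratified means and two-sample contrasts combine samples whose sizes are often random. \citet[Proposition 3.2]{Shin2026} shows that the Wald ellipsoid for a stratified mean has its nominal asymptotic coverage when the units, together with their group labels, are independent and the sample proportions converge to positive constants. Recruitment can easily violate these conditions, as in the following situations:
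\begin{enumerate}
\item A survey team moves its effort toward the strata whose responses have been the most variable so far.
\item An experiment favors whichever group currently has the best average response.
\item A group is closed to recruitment once its results look convincing, and the remaining budget is spent elsewhere.
\item The analyst receives data collected by someone who could see the responses, and does not know how the groups were chosen.
\end{enumerate}

Normal limits survive response-dependent membership if the sample sizes stabilize in a suitable sense; see \citet{LaiWei1982}, \citet{Melfi2000}, \citet{May2009} and \citet{Shen2026}. Without stability, the available results are mostly inequalities. \citet{Kaufmann2021} give finite-sample intervals for linear combinations of exponential family means, and the threshold of their Wald-type interval has one $\log\log$ term for each group. \citet{Ramdas2026} obtain confidence sequences of iterated logarithm size from known bounds on the tails, and \citet{Vovk2026} show that an iterated logarithm is unavoidable even if the total sample size is fixed. An exact worst case was computed by \citet{Graf2011} for two normal samples whose sizes are changed at a single interim look. We know of no limit theorem for the worst case over all rules with a general number of groups.

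We prove such a theorem. Let $W_n$ be the Wald statistic of \citet{Shin2026} for $\xi\geq2$ groups and responses in $\mathbb{R}^d$. Let $m\to\infty$ and $L=\log(n/m)\to\infty$. Our main result, Proposition \ref{main}, shows that for every $x\in\mathbb{R}$,
\[
\inf P\big(W_n\leq 2\log L+(d+\xi-2)\log\log L+2\log\omega_{\xi-1}+x\big)\to\exp(-e^{-x/2}).
\]
The infimum is over all membership rules that give each group at least $m$ units, and $\omega_{\xi-1}$ is an explicit function of the covariance matrices. Neither independence of the units nor convergence of the proportions is assumed, and second moments suffice. We also construct an ellipsoid that is valid under all such rules and reduces to the usual one when the observed proportions are stable. The proofs are collected in Appendix \ref{proofs}.

\section{Framework}\label{framework}

The groups are indexed by $\Xi:=\{1,\ldots,\xi\}$, and both $\xi$ and $d$ are fixed. We write $I\{\cdot\}$ for an indicator and $|\cdot|$ for the Euclidean norm of a vector or matrix. A vector of sample sizes is written $\bn=(n_s)_{s\in\Xi}$, and $\un:=\min_sn_s$.

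Let $(Y,S)\in\mathbb{R}^d\times\Xi$ have the population distribution, and let $P_s$ be the law of $Y$ given $S=s$. The sample consists of responses and labels $(Y_i,S_i)$, $i\leq n$. For $t\leq n$ put $N_t^s:=\sum_{i\leq t}I\{S_i=s\}$ and $\uN_t:=\min_sN^s_t$.

\begin{assumption}\label{assumption}
(a) Given $S_1,Y_1,\ldots,S_{i-1},Y_{i-1},S_i$, the response $Y_i$ has law $P_{S_i}$; (b) each $P_s$ has finite second moments, with mean $\mu^s$ and positive definite covariance matrix $\Sigma^s$; and (c) $\lambda^s:=P(S=s)>0$ for each $s$.
\end{assumption}

This assumption is always in force. The laws $P_s$ are fixed, and a \emph{design} of size $n$ is any law of the sample that satisfies (a). The conditional law of $S_i$ given the past is unrestricted and may change with $n$. Hence all four situations above are covered, as is the model of \citet{Shin2026}.

Designs have a convenient classical representation; see \citet{Melfi2000} or \citet[Section 4.6]{Lattimore2020}. Let $Y^s_{(j)}\sim P_s$, for $s\in\Xi$ and $j\geq1$, be independent. A \emph{strategy} reads these $\xi$ sequences one term at a time, each in its own order. It uses the terms already read, and an independent random seed, to choose the next sequence or to stop. We require it to stop within a bounded number of steps, and we write $\bN$ for its final vector of counts. The next unread term of a sequence is independent of everything read so far, so a strategy with $n$ steps produces a design. Conversely, any design is reproduced by using the seed to draw each $S_i$ from its conditional law.

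A \emph{target} is a family of events $\cA=\{\cA_\bn\}$ with $\cA_\bn\in\mathcal{F}_\bn:=\sigma(Y^s_{(j)}:j\leq n_s,\ s\in\Xi)$. Its \emph{value} is $\val(\cA):=\sup P(\cA_\bN)$, where the supremum is over strategies. Unions of targets are formed separately for each $\bn$, and the value is subadditive. For independent targets there is a better bound, even though a strategy may switch back and forth between them.

\begin{proposition}\label{product}
If the targets $\cA^1,\ldots,\cA^r$ depend on pairwise disjoint collections of the variables $Y^s_{(j)}$, then $\val(\bigcup_i\cA^i)\leq1-\prod_i(1-\val(\cA^i))$.
\end{proposition}

The proof uses backward induction with a vector time parameter, as in \citet{Mandelbaum1981}.

We next define the constant in our limit theorems. For positive definite $d\times d$ matrices $\Psi_1,\ldots,\Psi_\xi$ and a unit vector $v$, let
\[
H_s(v):=\frac{\Psi_s}{v^\top\Psi_sv}-\frac{\Psi_svv^\top\Psi_s}{(v^\top\Psi_sv)^2}.
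\]
For $J\subset\Xi$, let $\Delta_J:=\{x\in(0,1]^J:\sum_{s\in J}x_s=1\}$. For $1\leq k\leq\xi$, define
\begin{equation}\label{omega}
\omega_k(\Psi_1,\ldots,\Psi_\xi):=\frac{1}{2\pi^{(d+k-1)/2}}\sum_{|J|=k}\int_{\mathbb{S}^{d-1}}\int_{\Delta_J}\det\Big(vv^\top+\sum_{s\in J}x_sH_s(v)\Big)^{1/2}\prod_{s\in J}x_s^{-1/2}\,dx\,dv.
\end{equation}
Here $dx$ is Lebesgue measure in $k-1$ of the coordinates (a unit mass if $k=1$), and $dv$ is surface measure (counting measure if $d=1$). The function $\omega_k$ is positive, finite and continuous, and it is unchanged if any $\Psi_s$ is multiplied by a positive number.

The quantity $\det(vv^\top+H_s(v))^{1/2}$ is the Jacobian of the bijection $v\mapsto\Psi_s^{1/2}v/|\Psi_s^{1/2}v|$ of the sphere. So if $k=1$, or if the matrices are proportional (as they are when $d=1$), the Dirichlet integral gives
\begin{equation}\label{closed}
\omega_k=\binom{\xi}{k}\frac{\sqrt\pi}{\Gamma(d/2)\Gamma(k/2)}.
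\end{equation}

Now let $X_j^s=f_s(Y^s_{(j)})\in\mathbb{R}^d$ have mean zero and covariance matrix $\Psi_s$, and let $\bar X^s_j$ be the average of $X_1^s,\ldots,X_j^s$. Define
\[
Q_J(\bn):=\Big(\sum_{s\in J}\bar X^s_{n_s}\Big)^\top\Big(\sum_{s\in J}\frac{\Psi_s}{n_s}\Big)^{-1}\Big(\sum_{s\in J}\bar X^s_{n_s}\Big).
\]

\begin{proposition}\label{window}
Fix $1\leq k\leq\xi$, put $D:=d+k-1$, and let $u\to\infty$. Let the functions $f_s$ and the positive integers $A<B$ depend on $u$. Suppose that $|X^s_j|\leq A^{1/2}u^{-5}$, that each $\Psi_s$ has a positive definite limit, and that $\ell:=\log(B/A)$ satisfies $u\leq\ell=O(u)$. Let $\cA_\bn$ be the event that $Q_J(\bn)\geq u^2$ for some $J$ with $|J|=k$ and $A\leq\min_{s\in J}n_s<B$. Then
\[
\val(\cA)=(1+o(1))\,\ell\,\omega_k(\Psi_1,\ldots,\Psi_\xi)\,(u^2/2)^{D/2}e^{-u^2/2}.
\]
This is attained by a strategy that reads fewer than $B$ terms of each sequence.
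\end{proposition}

The exponent $D$ has a geometric meaning. The least costly way to make $Q_J(\bn)$ large is to tilt group $s$ by a natural parameter $w/n_s$, with a common $w\in\mathbb{R}^d$. As $w$ and $\bn$ vary, these tilts form a manifold of dimension $d+k-1$, and $\omega_k$ is its normalized Fisher volume, summed over $J$.

The upper bound uses mixtures of likelihood ratios \citep{Robbins1970}. The lower bound uses a change of measure to a mixture, a device of \citet{LaiSiegmund1977} that \citet{Lalley1983} applied to curved families. In our problem the sample sizes must also be steered. We do this by estimating the tilt and then allocating accordingly, in the spirit of \citet{Chernoff1959}, and we show that this can be done accurately enough to attain the mixture bound with its constant.

\section{Application to stratified sampling}\label{stratified}

Let $\hat\mu_n^s$ and $\hat\Sigma_n^s$ be the sample mean and sample covariance matrix of the units from group $s$ among the first $n$ units. Let $\hat\lambda_n^s$ be random weights, which may depend on the sample and on auxiliary data. With $\hat\mu_n:=\sum_s\hat\lambda^s_n\hat\mu^s_n$, the Wald statistic for $E(Y)=\sum_s\lambda^s\mu^s$ is
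\[
W_n:=\big(\hat\mu_n-E(Y)\big)^\top\Big(\sum_{s=1}^\xi\frac{(\hat\lambda_n^s)^2}{N^s_n}\hat\Sigma^s_n\Big)^{-1}\big(\hat\mu_n-E(Y)\big).
\]
We set $W_n=0$ where this is undefined; the convention has no effect on the results. The Wald ellipsoid with critical value $c$ covers $E(Y)$ exactly when $W_n\leq c$. Put $G(x):=\exp(-e^{-x/2})$ and
\[
b_k(L):=2\log L+(d+k-1)\log\log L+2\log\omega_k(\Sigma^1,\ldots,\Sigma^\xi).
\]

\begin{proposition}\label{main}
Let $m=m_n$ be integers with $m\to\infty$ and $L:=\log(n/m)\to\infty$, and let $x\in\mathbb{R}$.

(a) Suppose $\xi\geq2$ and $\hat\lambda^s_n=\lambda^s+O_p(n^{-1/2})$ for each $s$. Every sequence of designs with $P(\uN_n\geq m)\to1$ satisfies
\[
\liminf_{n\to\infty}P\big(W_n\leq b_{\xi-1}(L)+x\big)\geq G(x).
\]
There is a sequence of designs with $\uN_n\geq m$ a.s.\ for which this probability converges to $G(x)$.

(b) Suppose $\xi\geq1$ and $\hat\lambda_t^s=\lambda^s$ for all $s$ and $t$. With the infimum taken over all designs of size $n$,
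\[
\lim_{n\to\infty}\inf P\big(W_t\leq b_\xi(L)+x\text{ for all }t\leq n\text{ with }\uN_t\geq m\big)=G(x).
\]
\end{proposition}

The leading term $2\log L$ does not depend on the number of groups. Each further group adds only $\log\log L$ and changes the constant, and the population weights $\lambda^s$ do not enter at all. For example, if $d=1$, then \eqref{closed} shows that the centering in (a) is $2\log L+\log\log L+\log(4/\pi)$ for two groups and $2\log L+2\log\log L+\log9$ for three.

Part (b) allows the total sample size to be chosen from the data as well. In (a) one group must absorb the unused units, which is why $k$ drops from $\xi$ to $\xi-1$. When $\xi=1$ there is no membership to choose, and (b) is a studentized form of the theorem of \citet{Darling1956}; compare \citet{Csorgo2003} and \citet{Dierickx2018}. Our contribution concerns $\xi\geq2$.

Part (a) implies that the worst-case coverage of the ellipsoid with the chi-square critical value $\chi^2_{1-\alpha,d}$ tends to zero. The next result repairs this. Let $\hat b_n$ be $b_{\xi-1}(\log n)$ with each $\Sigma^s$ replaced by $\hat\Sigma^s_n$ (and zero if this is undefined), and let $x_\alpha:=-2\log(-\log(1-\alpha))$.

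\begin{proposition}\label{regions}
Let $\xi\geq2$ and $\alpha\in(0,1)$, and consider sequences of designs for which $\uN_n\to\infty$ in probability.

(a) If $\hat\lambda^s_n=\lambda^s+O_p(n^{-1/2})$, then $\liminf_nP(W_n\leq\hat b_n+x_\alpha)\geq1-\alpha$ for every such sequence. This is false if $x_\alpha$ is replaced by any smaller number.

(b) Suppose $\hat\lambda^s_n=\lambda^s+o_p(n^{-1/2})$. Choose $\delta_n\downarrow0$ and $x_n\to\infty$, put $p:=\lceil n^{1/2}\rceil$, and let
\[
\cG_n:=\big\{|N_n^s/n-N_p^s/p|\leq\delta_nN^s_p/p\text{ for all }s\in\Xi\big\}.
\]
Let $\hat c_n:=\chi^2_{1-\alpha,d}$ on $\cG_n$ and $\hat c_n:=\hat b_n+x_n$ otherwise. Then $\liminf_nP(W_n\leq\hat c_n)\geq1-\alpha$ for every such sequence. If $P(\cG_n)\to1$, the coverage converges to $1-\alpha$.
\end{proposition}

Suppose the samples are initial segments of one sequence in which each $N^s_n/n$ converges in probability to a positive constant. Then $P(\cG_n)\to1$ if $\delta_n\to0$ slowly enough; for iid labels, $n^{1/4}\delta_n\to\infty$ suffices. So, for nonsingular $\Sigma^s$, part (b) contains Proposition 3.2(b) of \citet{Shin2026}. The argument on $\cG_n$ is the standard one of \citet{Anscombe1952}, and the guarantee outside $\cG_n$ comes from Proposition \ref{main}.

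\section{Discussion}

We have determined the asymptotic cost of using the Wald ellipsoid when nothing is known about how membership depends on past responses. The proofs use only that the weights $\lambda^s$ are nonzero, so they also cover contrasts such as a difference of two means.

The results have some limitations. They are uniform over designs but not over the laws $P_s$, and we expect the convergence to be slow, as it is for one sample. We require every $\Sigma^s$ to be nonsingular, whereas with convergent proportions only their weighted sum needs to be. The least favorable design depends on $x$ and on the $P_s$, and the optimality we prove concerns the critical value of the Wald statistic rather than all confidence sets. Finally, if $m=\lceil\rho n\rceil$, a diagonal argument shows that Proposition \ref{main} describes the limit in which $n\to\infty$ and then $\rho\to0$. We have not determined the worst case for a fixed $\rho$.

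\appendix
\section{Proofs}\label{proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp b$ means $c\leq a/b\leq C$. Inequalities are asserted for all sufficiently large $u$.

\begin{proof}[Proof of Proposition \ref{product}]
It suffices to consider strategies confined to a box $\{0,\ldots,p\}^\xi$, with $p$ arbitrary. Let $\mathbf{e}_s$ be the $s$th coordinate vector. By backward induction define
\[
U^i(\bn):=\max\Big\{I\{\cA^i_\bn\},\ \max_{s:\,n_s<p}E\big(U^i(\bn+\mathbf{e}_s)\mid\mathcal{F}_\bn\big)\Big\}.
\]
The strategy that always takes a maximizing action reaches $\cA^i$ with probability $U^i(\mathbf{0})$, so $U^i(\mathbf{0})\leq\val(\cA^i)$. By induction, $U^i$ depends only on the $i$th collection of variables.

Let $U:=\prod_i(1-U^i)$. The variable revealed in passing from $\bn$ to $\bn+\mathbf{e}_s$ appears in at most one factor. Hence
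\[
E\big(U(\bn+\mathbf{e}_s)\mid\mathcal{F}_\bn\big)=\prod_i\Big(1-E\big(U^i(\bn+\mathbf{e}_s)\mid\mathcal{F}_\bn\big)\Big)\geq U(\bn),
\]
and $U$ is a submartingale along every strategy. Since $0\leq U\leq1$ and $U(\bn)=0$ on $\bigcup_i\cA^i_\bn$, optional stopping gives $1-P(\bigcup_i\cA^i_\bN)\geq EU(\bN)\geq U(\mathbf{0})\geq\prod_i(1-\val(\cA^i))$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{window}]
Put $\Theta:=(2\pi)^{D/2}u^{-D}e^{u^2/2}$. We must show that $\val(\cA)\sim\pi^{D/2}\omega_k\ell/\Theta$. The bound on $|X^s_j|$ and the convergence of $\Psi_s$ imply $A\geq cu^{10}$.

\medskip\noindent\emph{Step 1: likelihood ratios.}
On $\cH:=(\mathbb{R}^d)^\xi$ define $\langle y,y'\rangle_\bn:=\sum_sn_sy_s^\top\Psi_sy_s'$, with seminorm $\|\cdot\|_\bn$; here the $n_s\geq0$ need not be integers. For integer $\bn$, define $z=z(\bn)\in\cH$ by $z_s:=u^{-1}\Psi_s^{-1}\bar X^s_{n_s}$, with $z_s=0$ if $n_s=0$. For $\phi\in\cH$ let
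\[
\Lambda_\phi(\bn):=\prod_{s}\prod_{j\leq n_s}\frac{\exp(u\phi_s^\top X_j^s)}{E\exp(u\phi_s^\top X^s_1)}.
\]
We only use $\phi$ with $|\phi|=O(A^{-1/2})$. Then $|u\phi_s^\top X^s_j|=O(u^{-4})$, and Taylor expansion gives
\begin{equation}\label{loglik}
\log\Lambda_\phi(\bn)=u^2\langle\phi,z\rangle_\bn-\tfrac12u^2\|\phi\|_\bn^2+O(u^{-2}\|\phi\|^2_\bn).
\end{equation}
Along any strategy, $\Lambda_\phi$ is a martingale with mean one. So for a nonrandom finite measure $\mathfrak{m}$ and $t>0$,
\begin{equation}\label{markov}
P\Big(\int\Lambda_\phi(\bN)\,\mathfrak{m}(d\phi)\geq t\Big)\leq\mathfrak{m}(\cH)/t.
\end{equation}

\medskip\noindent\emph{Step 2: geometry.}
Fix $J$ with $|J|=k$. Let $\cH_J$ consist of the elements of $\cH$ that vanish outside $J$, and let $z_J$ be $z$ with its components outside $J$ set to zero. Define
\[
\cC_J:=\{\phi\in\cH_J:\phi_s=\tau_sv\text{ for }s\in J,\text{ where }\tau_s>0,\ v\in\mathbb{S}^{d-1}\}.
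\]
This is an embedded submanifold of dimension $D$. For $\phi\in\cC_J$ and $s\in J$ put
\[
\gamma_s:=v^\top\Psi_sv,\qquad q:=\sum_{t\in J}\tau_t\gamma_t,\qquad \nu_s(\phi):=\frac{1}{\tau_sq},\qquad\unu(\phi):=\min_{t\in J}\nu_t(\phi).
\]
On $\cH_J$ only the sample sizes indexed by $J$ matter, so $\langle\cdot,\cdot\rangle_{\nu(\phi)}$ is an inner product there.

Let $\cE_\bn:=\{(w/n_s)_{s\in J}:w\in\mathbb{R}^d\}$, a linear space contained in $\cC_J\cup\{0\}$. The $\langle\cdot,\cdot\rangle_\bn$-orthogonal projection $\Pi_\bn y$ of $y$ onto $\cE_\bn$ has $w=(\sum_{s\in J}\Psi_s/n_s)^{-1}\sum_{s\in J}\Psi_sy_s$. Substitution gives
\begin{equation}\label{identities}
\begin{gathered}
Q_J(\bn)=u^2\|\Pi_\bn z\|_\bn^2,\qquad \nu_s(\phi)=n_s/\|\phi\|^2_\bn\quad(0\neq\phi\in\cE_\bn),\\
\phi\in\cE_{\nu(\phi)}\quad\text{and}\quad\|\phi\|_{\nu(\phi)}=1\quad(\phi\in\cC_J).
\end{gathered}
\end{equation}

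Give $\cC_J$ the Riemannian metric $\langle\cdot,\cdot\rangle_{\nu(\phi)}$, and write $\vol$ for the resulting volume on $\bigcup_{|J|=k}\cC_J$. With $x_s:=\tau_s\gamma_s/q$, completing the square gives
\[
\|d\phi\|^2_{\nu(\phi)}=\sum_{s\in J}\frac{\gamma_s}{\tau_sq}\Big(d\tau_s+\frac{\tau_s\,v^\top\Psi_s\,dv}{\gamma_s}\Big)^2+dv^\top\Big(\sum_{s\in J}x_sH_s(v)\Big)dv.
\]
We have $H_s(v)v=0$, and for fixed $v$ we have $\prod_s\gamma_s\,d\tau_s=q^{k-1}\,dq\,dx$. Therefore
\[
d\vol=\det\Big(vv^\top+\sum_{s\in J}x_sH_s(v)\Big)^{1/2}\prod_{s\in J}x_s^{-1/2}\,dx\,dv\,\frac{dq}{q}.
\]
Since $\nu_s=\gamma_s/(q^2x_s)$, it follows that for $0<A'<B'$,
\begin{equation}\label{volume}
\vol\{\phi:A'\leq\unu(\phi)\leq B'\}=\pi^{D/2}\omega_k\log(B'/A').
\end{equation}

Fix a large $R$. Call $\bn$ \emph{balanced} if $\max_{s\in J}n_s\leq R\min_{s\in J}n_s$, and call $\phi$ balanced if $\nu(\phi)$ is. An unbalanced $\phi$ has $\min_sx_s\leq C/R$. So restricting \eqref{volume} to balanced points loses a fraction that tends to zero as $R\to\infty$, uniformly in $u$.

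Dilations of $\cC_J$ are isometries, and they map all balanced points into one compact subset of $\cC_J$. Hence there is $\epsilon_0>0$ with the following property. For every balanced $\phi^0$, the part of $\cC_J$ within distance $\epsilon_0$ of $\phi^0$, in the norm $\|\cdot\|=\|\cdot\|_{\nu(\phi^0)}$, is a graph over a subset of the tangent space $\cT_{\phi^0}$ that contains the ball of radius $\epsilon_0/2$. On this graph
\begin{equation}\label{chart}
\phi=\phi^0+y+O(\|y\|^2),\qquad d\vol=(1+O(\|y\|))\,dy,\qquad\frac{\nu_s(\phi)}{\nu_s(\phi^0)}=1+O(\|y\|).
\end{equation}
Here $y$ is the orthogonal projection of $\phi-\phi^0$ onto $\cT_{\phi^0}$, and $dy$ is Lebesgue measure for this norm. The constants depend on $R$, but not on $\phi^0$ or $u$.

Finally, suppose $Q_J(\bn)\geq u^2$, and set $\phi^0:=\Pi_\bn z/\|\Pi_\bn z\|_\bn$. By \eqref{identities}, $\nu_s(\phi^0)=n_s$ on $J$ and $\langle\phi^0,z\rangle_\bn=Q_J(\bn)^{1/2}/u\geq1$. Thus \eqref{loglik} becomes
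\begin{equation}\label{expand}
\log\Lambda_{\phi^0+h}(\bn)=uQ_J(\bn)^{1/2}-\frac{u^2}{2}+u^2\langle h,z-\phi^0\rangle_\bn-\frac{u^2}{2}\|h\|_\bn^2+O\Big(\frac{1+\|h\|_\bn^2}{u^2}\Big).
\end{equation}

\medskip\noindent\emph{Step 3: upper bound.}
Fix $\delta,K>0$. Suppose a strategy stops at $\bn$ with $Q_J(\bn)\geq u^2$ and $A\leq\min_{s\in J}n_s<B$. We distinguish three cases, and apply \eqref{markov} in each.

\emph{Case 1: $\bn$ is balanced and $\|z_J-\phi^0\|_\bn\leq\delta$.} Let $\mathfrak{m}$ be $\vol$ restricted to $\{A/2\leq\unu\leq2B\}$. This set contains the points of \eqref{chart} with $\|y\|\leq K/u$. At these points \eqref{expand} is at least
\[
\tfrac12u^2+u^2\langle y,z-\phi^0\rangle_\bn-\tfrac12u^2\|y\|^2-C_R\delta K^2-o(1),
\]
where $C_R$ depends on $R$. Pair $y$ with $-y$ and use $e^t+e^{-t}\geq2$. This gives $\int\Lambda_\phi\,d\mathfrak{m}\geq(1-o(1))e^{-C_R\delta K^2}P(\chi^2_D\leq K^2)\Theta$. By \eqref{volume}, the probability that this case occurs for some $J$ is at most
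\begin{equation}\label{case1}
(1+o(1))\frac{e^{C_R\delta K^2}}{P(\chi_D^2\leq K^2)}\cdot\frac{\pi^{D/2}\omega_k\ell}{\Theta}.
\end{equation}

\emph{Case 2: $\bn$ is balanced and $\|z_J-\phi^0\|_\bn>\delta$.} Here constants may depend on $R$ and $\delta$. Since $\langle\phi^0,z_J-\phi^0\rangle_\bn\geq0$, we have $\|z_J\|^2_\bn>1+\delta^2$. The point $y:=z_J/\|z_J\|_\bn$ satisfies $cB^{-1/2}\leq|y|\leq CA^{-1/2}$, and $\|\cdot\|_\bn\leq C|\cdot|/|y|$ on $\cH_J$. For fixed $\epsilon>0$, take a sufficiently fine finite net in each dyadic shell of this annulus. We obtain a nonrandom set of $O(\ell)$ points of $\cH_J$, one of which satisfies $\|\phi-y\|_\bn\leq\epsilon$. For that point and small $\epsilon$,
\[
\langle\phi,z\rangle_\bn-\tfrac12\|\phi\|_\bn^2\geq(1-\epsilon)(1+\delta^2)^{1/2}-\tfrac12(1+\epsilon)^2\geq\tfrac12+c.
\]
By \eqref{loglik}, and \eqref{markov} with counting measure, this case has probability $O(\ell e^{-u^2/2-cu^2})=o(\ell/\Theta)$.

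\emph{Case 3: $\bn$ is not balanced.} Here constants do not depend on $R$. Let $s_0$ and $s_1$ minimize and maximize $n_s$ over $J$. There are finitely many possibilities for $(J,s_0,s_1)$, so we may fix them. Write $\phi^0_s=r_sw^0$ with $r_s:=n_{s_0}/n_s\leq1$. Then $r_{s_1}<1/R$, and $\|\phi^0\|_\bn=1$ gives $n_{s_0}|w^0|^2\asymp1$.

Let $\varpi$ be the measure $\zeta^{-1/2}d\zeta$ on $(0,\infty)$ plus unit masses at $0$ and $1$. Consider the measure $|w|^{-d}dw\prod_{s\in J\setminus\{s_0\}}\varpi(d\zeta_s)$ on the set
\[
cB^{-1/2}\leq|w|\leq CA^{-1/2},\qquad\zeta_s\leq2u^2,\qquad\zeta_{s_1}\leq2u^2/R.
\]
Let $\mathfrak{m}$ be its image in $\cH_J$ under $\phi_{s_0}=w$, $\phi_s=u^{-2}\zeta_sw$. Its mass is at most $C\ell u^{k-1}R^{-1/2}$.

We bound the mixture by localizing and applying Jensen's inequality, as in \citet{Catoni2007}. Hold the data fixed, and draw $w$ and the $\zeta_s$ independently as follows. Let $w$ be uniform on the ball of radius $|w^0|/u$ around $w^0$. With $t_s:=u^2r_s$, let $\zeta_s$ be Bernoulli$(t_s)$ if $t_s<1$, and uniform on $[t_s-t_s^{1/2},t_s+t_s^{1/2}]$ otherwise. In both cases $\zeta_s$ has mean $t_s$, variance at most $t_s$, and density at most $1$ with respect to $\varpi$. So the joint law has density at most $Cu^d$ with respect to the measure above. Writing $E'$ for its expectation, we have $E'\phi=\phi^0$ and
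\[
E'\|\phi-\phi^0\|_\bn^2\leq C\sum_{s\in J}n_s(r_s+r_s^2)u^{-2}|w^0|^2\leq Cu^{-2}.
\]
The linear term of \eqref{expand} has $E'$-mean zero, so
\[
\int\Lambda_\phi\,d\mathfrak{m}\geq cu^{-d}\exp(E'\log\Lambda_\phi)\geq cu^{-d}e^{u^2/2}.
\]
This case therefore has probability at most $CR^{-1/2}\ell/\Theta$.

None of the three bounds depends on the strategy. Add the last two to \eqref{case1} and divide by $\ell/\Theta$. Letting $u\to\infty$, $\delta\to0$, $K\to\infty$ and $R\to\infty$, in this order, proves the upper bound.

\medskip\noindent\emph{Step 4: a strategy.}
Write $\bj=(j,\ldots,j)$. The strategy has three stages.
\begin{enumerate}
\item For $j=A,2A,4A,\ldots$, read every sequence up to term $j$, until the first value $j_*$ with $\|z(\bj_*)\|_{\bj_*}\geq u^{-1/4}$. Let $J$ consist of the $k$ indices with the largest $|z_s(\bj_*)|$, and let $\tilde\phi$ be the point of $\cC_J$ nearest to $z_J(\bj_*)$ in Euclidean norm. The sequences outside $J$ are not read again.
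\item Read each sequence $s\in J$ up to term $\lceil(1-u^{-1/8})\nu_s(\tilde\phi)\rceil$, and call the resulting vector of counts $\tilde\bn$. Let $\hat\phi$ be the point of $\cC_J$ nearest to $z_J(\tilde\bn)$ in $\|\cdot\|_{\tilde\bn}$.
\item Let $r$ increase from $1-u^{-1/2}$ to $1+u^{-1/2}$, and read each sequence $s\in J$ up to term $\lceil r\nu_s(\hat\phi)\rceil$. Stop and declare success at the first of these vectors with $Q_J\geq u^2$.
\end{enumerate}
The strategy stops and fails if a required choice does not exist or is not unique, if a count would have to decrease or reach $B$, or if stage 3 ends without success. Success implies $\cA_\bN$.

Let $\cK$ be the set of balanced points of $\bigcup_{|J|=k}\cC_J$ with $uA\leq\unu\leq B/u$, and put $M(\bn):=\int_\cK\Lambda_\phi(\bn)\,d\vol(\phi)$. Let $P_\phi$ be the product measure with density $\Lambda_\phi(\bn)$ on each $\mathcal{F}_\bn$. For fixed $\epsilon>0$, let $\cG$ be the event that the strategy succeeds and $M(\bN)\leq(1+\epsilon)\Theta$. In Step 5 we prove that
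\begin{equation}\label{claim}
\inf_{\phi\in\cK}P_\phi(\cG)\to1.
\end{equation}
Since $\cG\cap\{\bN=\bn\}\in\mathcal{F}_\bn$ for each $\bn$, it then follows that
\[
(1+\epsilon)\Theta P(\cG)\geq E\big(M(\bN)I\{\cG\}\big)=\int_\cK P_\phi(\cG)\,d\vol(\phi)=(1-o(1))\vol(\cK).
\]
Use \eqref{volume} and $\log u=o(\ell)$, and let $\epsilon\to0$ and $R\to\infty$. This gives the lower bound.

\medskip\noindent\emph{Step 5: proof of \eqref{claim}.}
Let $\phi\in\cK\cap\cC_J$ and $\sigma:=\unu(\phi)$, so that $|\phi_s|\asymp\sigma^{-1/2}$ for $s\in J$. In this step constants may depend on $R$. Probability statements refer to $P_\phi$ and are uniform over $\cK$, and we discard events whose probability tends to zero. Error terms in $\cH_J$ are measured in $\|\cdot\|_{\nu(\phi)}$.

Under $P_\phi$, the vector $X^s_j$ has bounded second moments and mean $u\Psi_s\phi_s+O(u^{-3}|\phi_s|)$. Hence $E_\phi\|z(\bj)-\phi\|^2_\bj=O(u^{-2})$ for $j\leq\sigma$. There are $O(u)$ values $j=2^iA\leq\sigma$, so the maximum of $\|z(\bj)-\phi\|_\bj$ over them is $O_p(u^{-1/2})$. Also $\|\phi\|_\bj\asymp(j/\sigma)^{1/2}$ and $A\leq\sigma/u$. Consequently
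\begin{equation}\label{pilot}
j_*\asymp\sigma u^{-1/2},\qquad\|z(\bj_*)-\phi\|_{\bj_*}=O_p(u^{-1/2}),\qquad|z(\bj_*)-\phi|=O_p(u^{-1/4}\sigma^{-1/2}).
\end{equation}
So stage 1 selects the correct $J$. Nearest points exist and are unique in a tubular neighborhood of a compact part of $\cC_J$, and \eqref{chart} gives $\nu_s(\tilde\phi)/\nu_s(\phi)=1+O_p(u^{-1/4})$.

Let $\eta$ be the value of $u(z_J-\phi)$ at the counts $\lceil\nu_s(\phi)\rceil$. Then $\eta=O_p(1)$. By Kolmogorov's inequality,
\begin{equation}\label{frozen}
z_J(\bn)=\phi+\eta/u+o_p(1/u)\quad\text{uniformly over }\max_{s\in J}|n_s/\nu_s(\phi)-1|\leq2u^{-1/8}.
\end{equation}
This range contains $\tilde\bn$, and throughout it $\|\cdot\|_\bn=(1+o(1))\|\cdot\|_{\nu(\phi)}$ on $\cH_J$. Decompose $\eta=\eta^\parallel+\eta^\perp$ into its components in $\cT_\phi$ and orthogonal to $\cT_\phi$. The minimizing property of $\hat\phi$ gives $\hat\phi-\phi=O_p(1/u)$. At this distance, $\cC_J$ is within $O_p(u^{-2})$ of its tangent plane by \eqref{chart}. Therefore
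\[
\hat\phi=\phi+\eta^\parallel/u+o_p(1/u),\qquad\nu_s(\hat\phi)/\nu_s(\phi)=1+O_p(1/u).
\]
It follows that the prescribed counts increase from each stage to the next and stay below $2R\sigma<B$. All vectors of stage 3 lie in the range of \eqref{frozen}, so on them $z_J(\bn)=\hat\phi+\eta^\perp/u+o_p(1/u)$.

In stage 3, rounding changes the counts by a relative amount $O(u^{-10})$. By \eqref{identities}, $\Pi_\bn\hat\phi=\hat\phi+O(u^{-10})$ and $\|\hat\phi\|^2_\bn=r+O(u^{-10})$. The linear space $\cE_{\nu(\phi)}$ passes through $\phi$ and lies in $\cC_J\cup\{0\}$, so it is contained in $\cT_\phi$. Hence $\Pi_{\nu(\phi)}\eta^\perp=0$ and $\Pi_\bn\eta^\perp=o_p(1)$. Uniformly over stage 3, we obtain
\[
\Pi_\bn z(\bn)=\hat\phi+o_p(1/u),\qquad Q_J(\bn)^{1/2}=ur^{1/2}+o_p(1).
\]
So $Q_J<u^2$ at the first vector of stage 3 and $Q_J>u^2$ at the last, and the strategy succeeds.

Consecutive vectors of stage 3 differ by at most one in each coordinate. Such a step changes each sample mean by $O(A^{1/2}u^{-5}/\sigma)$, and the matrix in $Q_J$ by a relative amount $O(1/\sigma)$. Thus $Q_J(\bN)^{1/2}=u+O(u^{-5})$. With $\phi^0$ defined at $\bN$ as in Step 2, this gives $\phi^0=\hat\phi+o_p(1/u)$, and hence
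\[
u(z_J(\bN)-\phi^0)=\eta^\perp+o_p(1).
\]
This vector is $O_p(1)$. Its $\langle\cdot,\cdot\rangle_\bN$-projection onto $\cT_{\phi^0}$ is $o_p(1)$, because $\phi^0-\phi=o_p(1)$. By \eqref{pilot} the components of $z(\bN)$ outside $J$ have $\|\cdot\|_\bN$-norm $O_p(u^{-1/2})$, so $\|z(\bN)-\phi^0\|_\bN=o_p(1)$.

We now bound $M(\bN)$ using \eqref{expand}, whose first two terms sum to $u^2/2+o(1)$. The point $\phi^0$ is balanced with $2R$ in place of $R$, and we use the corresponding chart \eqref{chart}. Each point of another cone $\cC_{J'}$ vanishes in some coordinate of $J$. So, after decreasing $\epsilon_0$, every point $\phi^0+h\in\cK$ outside the chart has $\|h\|_\bN\geq\epsilon_0$. These points contribute at most $O(\ell)\exp(u^2/2-\epsilon_0^2u^2/4)=o(\Theta)$. Inside the chart, write the coordinate as $y/u$. Then $u^2\|h\|_\bN^2\geq\|y\|^2$, and
\[
u^2\langle h,z-\phi^0\rangle_\bN=o_p(1)\|y\|+O_p(1/u)\|y\|^2
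\]
uniformly in $y$. Therefore
\begin{align*}
M(\bN)&\leq o(\Theta)+u^{-D}e^{u^2/2+o(1)}\int_{\cT_{\phi^0}}e^{-\|y\|^2/2+o_p(1)(\|y\|+\|y\|^2)}\Big(1+\frac{C\|y\|}{u}\Big)dy\\
&=(1+o_p(1))\Theta.
\end{align*}
This proves \eqref{claim}.
\end{proof}

To prove Proposition \ref{main}, we divide the sample sizes into windows and truncate at a different level in each. Truncation slightly below the square root of the sample size is familiar from \citet{Einmahl1989}. Let $m$ and $L$ be as in that proposition, let $u>0$ satisfy $u^2\sim2\log L$, and fix an integer $g\geq2$, on which constants may depend. Put $\varrho:=\lceil e^u\rceil$ and
\[
a_1:=m\varrho,\qquad a_{i+1}:=\begin{cases}a_i\varrho^g&i\text{ odd},\\ a_i\varrho^2&i\text{ even},\end{cases}\qquad a_i^-:=a_i/\varrho,\qquad a_i^+:=a_{i+1}\varrho.
\]
The intervals $(a_i^-,a_i^+]$ with $i$ odd are disjoint. Let $i_*$ be the largest $i$ with $\xi a_i^+<n$. Then $a_{i_*+1}\leq n/\varrho$, $a_{i_*+3}\geq n$ and $i_*\leq L\leq e^{u^2}$.

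Let $Z_j^s:=\lambda^s(Y^s_{(j)}-\mu^s)$ and $\beta_i:=a_i^{1/2}u^{-6}$, and define
\[
Z_j^{s,i}:=Z^s_jI\{|Z_j^s|\leq\beta_i\}-E\big(Z^s_jI\{|Z^s_j|\leq\beta_i\}\big),\qquad\Psi_s^i:=\Cov(Z^{s,i}_1).
\]
Since $\beta_1\to\infty$, we have $\Psi^i_s\to(\lambda^s)^2\Sigma^s$ uniformly in $i$. For $a_i\leq\un<a_{i+1}$, let $J_i(\bn):=\{s:n_s\leq a_i^+\}$. Let $Q^i(\bn)$ be the statistic $Q_{J_i(\bn)}$ computed from $X_j^s=Z^{s,i}_{a_i^-+j}$ at the sample sizes $n_s-a_i^-$. It depends only on terms with indices in $(a_i^-,a_i^+]$. Let $W(\bn,\lambda')$ be the Wald statistic computed from the first $n_s$ terms of each sequence, with weight vector $\lambda'$, and write $\lambda=(\lambda^s)_{s\in\Xi}$.

\begin{lemma}\label{reduction}
With probability tending to one, the following hold for all integer vectors $\bn\in[m,n]^\xi$ and all $\lambda'$ with $|\lambda'-\lambda|\leq(u/n)^{1/2}$.

(a) If $\un\notin[a_1,a_{i_*+1})$, then $W(\bn,\lambda')\leq u^2/4$.

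(b) If $a_i\leq\un<a_{i+1}$ with $i\leq i_*$, then either $W(\bn,\lambda')$ and $Q^i(\bn)$ are both at most $u^2/4$, or $|W(\bn,\lambda')^{1/2}-Q^i(\bn)^{1/2}|\leq u^{-2}$.
\end{lemma}

\begin{proof}
We use two inequalities for the partial sums $T_j$ of iid centered terms with second moment $\kappa$. Kolmogorov's inequality on dyadic blocks gives
\begin{equation}\label{kolmogorov}
P\Big(\max_{a\leq j\leq b}j^{-1/2}|T_j|>y\Big)\leq C\kappa\,\frac{1+\log(b/a)}{y^2}.
\end{equation}
For real terms bounded by $\beta$, the maximal form of Bernstein's inequality gives
\begin{equation}\label{bernstein}
P\Big(\max_{j\leq p}|T_j|>t\Big)\leq2\exp\Big(-\frac{t^2}{2p\kappa+\beta t}\Big).
\end{equation}

From now on we suppress $s$, and write $T_j:=\sum_{l\leq j}Z_l$ and $T_j^i:=\sum_{l\leq j}Z^i_l$. Call window $i$ \emph{bad} if, for some group, either $|Z_l|>\beta_i$ for some $l\leq a_i^+$, or $(a_i^+)^{1/2}E(|Z_1|I\{|Z_1|>\beta_i\})>u^{-3}$. We claim that with probability tending to one, the following statements hold for every group. In (iii)--(v) they hold for all $i\leq i_*+2$ and $a_i\leq j\leq a_i^+$.
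\begin{enumerate}
\item[(i)] For all $j\geq m$, the sample mean and covariance matrix of the first $j$ terms are within a small fixed distance of their population values.
\item[(ii)] $|T_j|\leq u^{3/4}j^{1/2}$ for $j\in[m,a_1^+]\cup[a_{i_*+1},n]$.
\item[(iii)] $|T_j-T_j^i|\leq u^{3/4}j^{1/2}$.
\item[(iv)] $|T^i_j|\leq C_1uj^{1/2}$ for a constant $C_1$; $|T^i_{a_i^-}|\leq u^{-3}a_i^{1/2}$; and $|j^{-1}\sum_{l\leq j}Z_l^i(Z_l^i)^\top-\Psi^i|\leq u^{-4}$.
\item[(v)] If window $i$ is bad, then $|T^i_j|\leq u^{3/4}j^{1/2}$.
\end{enumerate}

Statement (i) follows from the strong law. Statement (ii) follows from \eqref{kolmogorov}, since both intervals have logarithmic length $O(u)$.

For (iii), finite variance gives $\sum_lP(|Z_l|^2>\max(l,m))\to0$. So we may assume that $|Z_l|^2\leq\max(l,m)$ for all $l$. Then $T_j-T^i_j$ is the centered partial sum of the terms $Z_lI\{\beta_i<|Z_l|\leq(a_i^+)^{1/2}\}$, minus $jE(Z_1I\{|Z_1|^2>a_i^+\})$. The last vector has norm at most $j^{1/2}E|Z_1|^2$. No point lies in more than two of the intervals $(\beta_i,(a_i^+)^{1/2}]$, so the second moments of these terms sum over $i$ to at most $2E|Z_1|^2$. By \eqref{kolmogorov}, the total probability of failure is $o(1)+O(u\cdot u^{-3/2})$.

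For (iv), let $T^*_i$ be the maximum of $j^{-1/2}|T_j^i|$ over all groups and $a_i\leq j\leq a_i^+$. Applying \eqref{bernstein} to each coordinate on $O(u)$ dyadic blocks gives
\begin{equation}\label{tail}
P(T_i^*>y)\leq Cue^{-cy^2}\qquad(0<y\leq u^2).
\end{equation}
Likewise, the second inequality of (iv) fails with probability at most $Ce^{-cu^3}$. The entries of $Z_l^i(Z_l^i)^\top$ have absolute value and variance at most $C\beta_i^2$, so the third fails with probability at most $Cue^{-cu^4}$. There are at most $e^{u^2}+2$ windows, so a union bound proves (iv) if $C_1$ is large.

For (v), since $\beta_{i+1}\geq2\beta_i$,
\[
\sum_i\beta_i^2P(|Z_1|>\beta_i)\leq\sum_i\beta_iE\big(|Z_1|I\{|Z_1|>\beta_i\}\big)\leq2E|Z_1|^2.
\]
Also $a_i^+\leq e^{Cu}\beta_i^2$. Hence $\sum_ia_i^+P(|Z_1|>\beta_i)\leq e^{Cu}$, and at most $e^{Cu}$ windows are bad for the second, nonrandom, reason. Replacing one $Z_l$ by an independent copy changes $T_i^*$ by at most $2u^{-6}$, so
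\[
P(|Z_l|>\beta_i,\ T^*_i>u^{3/4})\leq P(|Z_1|>\beta_i)\,P(T_i^*>u^{3/4}-1).
\]
Sum over groups, windows and $l\leq a_i^+$, and use \eqref{tail}. The probability that (v) fails is at most $\exp(Cu-cu^{3/2})$, which tends to zero.

Now assume (i)--(v). By (ii)--(iv), $|T_j|\leq Cuj^{1/2}$ for all $m\leq j\leq n$. Each of $W$ and $Q^i$ has the form $y^\top V^{-1}y$. Multiply the vector $y$ by $\un^{1/2}$ and the matrix $V$ by $\un$. After this scaling, the eigenvalues of $V$ lie between two positive constants, by (i) and the convergence of $\Psi^i_s$. A group with $n_s\geq\varrho\un$ contributes $O(u\varrho^{-1/2})$ to the vector of $W(\bn,\lambda)$ and $O(1/\varrho)$ to its matrix. Changing $\lambda$ to $\lambda'$ changes the matrix by $O((u/n)^{1/2})=O(u^{-4})$ and the vector by $O((u\un/n)^{1/2})$. The last error is always $O(u^{1/2})$, and it is $O(u^{-3})$ when $\un<a_{i_*+1}$.

In case (a), every group either is covered by (ii) or has $n_s\geq\varrho\un$. Hence $W^{1/2}=O(u^{3/4})$.

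In case (b), the groups outside $J_i(\bn)$ have $n_s\geq\varrho\un$. If window $i$ is bad, (iii)--(v) show that $W^{1/2}$ and $(Q^i)^{1/2}$ are both $O(u^{3/4})$. Otherwise $Z_l-Z^i_l$ is the same vector for all $l\leq a_i^+$, and its norm is at most $u^{-3}(a_i^+)^{-1/2}$. For $s\in J_i(\bn)$, statement (iv) then gives
\[
\bigg|\frac{T_{n_s}}{n_s}-\frac{T^i_{n_s}-T^i_{a_i^-}}{n_s-a_i^-}\bigg|\leq\frac{u^{-3}}{(a_i^+)^{1/2}}+\frac{2|T^i_{n_s}|}{\varrho n_s}+\frac{2|T^i_{a_i^-}|}{n_s}=O(u^{-3}\un^{-1/2}).
\]
Sample covariance matrices are invariant under shifts, so (iv) also shows that the one of $Z_1,\ldots,Z_{n_s}$ is $\Psi^i+O(u^{-4})$. Thus the scaled vectors of $W$ and $Q^i$ have norm $O(u)$ and differ by $O(u^{-3})$, and the scaled matrices differ by $O(u^{-4})$. It follows that $|W^{1/2}-(Q^i)^{1/2}|=O(u^{-3})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
Take $k=\xi-1$ for (a) and $k=\xi$ for (b). Let $D:=d+k-1$, $u^2:=b_k(L)+x$, and
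\[
\theta(u):=\omega_k(\Sigma^1,\ldots,\Sigma^\xi)(u^2/2)^{D/2}e^{-u^2/2}.
\]
Then $u^2\sim2\log L$, $L\theta(u)\to e^{-x/2}$, and $\theta(u+O(u^{-2}))\sim\theta(u)$. Use the windows above, and put $p_i:=\theta(u)\log(a_{i+1}/a_i)$. Since $u=o(L)$,
\begin{equation}\label{sums}
\max_ip_i\to0,\qquad\sum_{i\leq i_*,\ i\text{ odd}}p_i\to\frac{g}{g+2}e^{-x/2},\qquad\sum_{i\leq i_*,\ i\text{ even}}p_i\to\frac{2}{g+2}e^{-x/2}.
\end{equation}

Proposition \ref{window} applies to $X^s_j=Z^{s,i}_{a_i^-+j}$, with $A=a_i-a_i^-$, $B=a_{i+1}-a_i^-$ and any threshold $u+O(u^{-2})$. Indeed, $|X_j^s|\leq2\beta_i$, and a strategy for the original sequences is a strategy for the shifted ones once the skipped terms are included in the seed. Its conclusion holds along every sequence of windows, and so it holds uniformly in $i$. Also $\omega_k(\Psi^i_1,\ldots,\Psi^i_\xi)\to\omega_k(\Sigma^1,\ldots,\Sigma^\xi)$ uniformly in $i$, by continuity and scale invariance.

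With probability tending to one, the estimated weights are within $(u/n)^{1/2}$ of $\lambda$. Then $W_n$ lies between the infimum and the supremum of the Wald statistic over such weights. These two bounds are functions of the sample alone, so we may represent the design by a strategy and use Lemma \ref{reduction}.

\medskip\noindent\emph{Bound for every design.}
For $i\leq i_*$, let $\cA^i_\bn$ be the event $\{Q^i(\bn)^{1/2}\geq u-u^{-2}\}$ if $a_i\leq\un<a_{i+1}$ and $|J_i(\bn)|\leq k$, and the empty set otherwise. Apply Proposition \ref{window} to each set size $1,\ldots,k$. The sizes below $k$ contribute $O(p_i/u)$, so $\val(\cA^i)\leq(1+o(1))p_i$.

In (a), the final counts sum to $n>\xi a_i^+$, so $|J_i(\bN)|\leq\xi-1$. On the event of Lemma \ref{reduction}, the inequalities $W_n>u^2$ and $\uN_n\geq m$ therefore imply $\cA^i_\bN$ for some $i\leq i_*$. In (b), stop the design at the first $t\leq n$ with $W_t>u^2$ and $\uN_t\geq m$; if there is such a $t$, the same conclusion holds at that time. Apply Proposition \ref{product} to the odd windows and subadditivity to the even ones. By \eqref{sums}, the probability of noncoverage has upper limit at most
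\[
1-\exp\Big(-\frac{g}{g+2}e^{-x/2}\Big)+\frac{2}{g+2}e^{-x/2}.
\]
Letting $g\to\infty$ gives $1-G(x)$.

\medskip\noindent\emph{A design that attains the bound.}
Go through the odd $i\leq i_*$ in order. First bring every count up to $a_i^-$. Then run the strategy of Proposition \ref{window} on the shifted sequences of window $i$, with threshold $u+2u^{-2}$. This keeps every count below $a_{i+1}$, so after a failure the next odd window is still available. The attempts use disjoint collections of variables, and they succeed with probabilities $(1+o(1))p_i$. By \eqref{sums}, the probability that some attempt succeeds tends to $1-\exp(-ge^{-x/2}/(g+2))$.

Suppose the first success occurs in window $i$, with the set $J$. In (a), assign all remaining units to the one group outside $J$. Its final count exceeds $n-(\xi-1)a_i^+>a_i^+$, so $J_i(\bN)=J$ and $Q^i(\bN)^{1/2}\geq u+2u^{-2}$. On the event of Lemma \ref{reduction}, this gives $W_n>u^2$. In (b) we have $J=\Xi$, and the lemma gives $W_t>u^2$ at the time $t<n$ of success. In that case, and whenever all attempts fail, assign the remaining units arbitrarily. Every group receives at least $a_1^-=m$ units.

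Finally, let $g=g_n\to\infty$ slowly enough. The resulting designs have noncoverage probability at least $1-G(x)-o(1)$. Together with the bound for every design, this proves (a) and (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{regions}]
(a) Choose $m\to\infty$ so slowly that $P(\uN_n\geq m)\to1$ and $\log m=o(\log n)$. By the strong law for each sequence, $\hat\Sigma^s_n\to\Sigma^s$ in probability. Hence $\hat b_n=b_{\xi-1}(\log(n/m))+o_p(1)$. The first claim follows from Proposition \ref{main}(a), because $G$ is continuous and $G(x_\alpha)=1-\alpha$. If $x<x'<x_\alpha$, the designs that attain the bound at $x'$ satisfy $\limsup_nP(W_n\leq\hat b_n+x)\leq G(x')<1-\alpha$.

(b) Applying (a) with arbitrarily small $\alpha$ gives $P(W_n>\hat b_n+x_n)\to0$. It remains to study $W_n$ on $\cG_n$. Let $\cG_n':=\{\uN_p\geq1\}$. On $\cG_n\setminus\cG_n'$ we have $\uN_n=0$, so this event has probability tending to zero. On $\cG'_n$, the numbers $\bar n_s:=\lceil nN^s_p/p\rceil$ satisfy $n/p\leq\bar n_s\leq n$ and $N_p^s\leq p\bar n_s/n$. By \eqref{kolmogorov}, the centered sum of the first $N_p^s$ terms of sequence $s$ is $O_p((N^s_p\log n)^{1/2})=o_p(\bar n_s^{1/2})$.

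Given the first $p$ units, the $\bar n_s$ are fixed and the unread terms again form independent iid sequences. Let $\zeta_s$ be $\bar n_s^{-1/2}$ times the centered sum of the next $\bar n_s$ terms of sequence $s$. By the central limit theorem, the conditional law of $(\zeta_s)_{s\in\Xi}$ converges to $\bigotimes_sN(0,\Sigma^s)$, uniformly on $\cG'_n$. On $\cG_n\cap\cG_n'$ we have $|(N_n^s-N^s_p)/\bar n_s-1|\leq\delta_n+2p/n$. So Kolmogorov's inequality gives $\bar n_s^{1/2}(\hat\mu^s_n-\mu^s)=\zeta_s+o_p(1)$ on this event. Using the consistency of $\hat\Sigma^s_n$ and the condition on the weights, we get $W_n=W_n'+o_p(1)$ there, where
\[
W'_n:=\bigg|\Big(\sum_s\frac{(\lambda^s)^2}{\bar n_s}\Sigma^s\Big)^{-1/2}\sum_s\frac{\lambda^s\zeta_s}{\bar n_s^{1/2}}\bigg|^2.
\]
The matrices multiplying the $\zeta_s$ are bounded, and the vector inside the norm has identity conditional covariance. Hence the conditional law of $W_n'$ converges to $\chi^2_d$, uniformly on $\cG'_n$. It follows that $\limsup_nP(\cG_n\cap\{W_n>\chi^2_{1-\alpha,d}\})\leq\alpha$, and that this probability converges to $\alpha$ if $P(\cG_n)\to1$.
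\end{proof}

\end{document}
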